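# On the Order of Acquisition in Active Learning: How and When It Can Replace the Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for active learning bias weight each loss using the probability with which its point was acquired. We ask whether the bias can still be removed when those probabilities are unknown, and show that it can. Weights that depend only on a point's *position* in the acquisition order estimate the risk consistently. They work for every static proposal that is bounded below, and for a class of adaptive proposals that includes softmax uncertainty sampling with a regularized kernel model. For the adaptive class, $M$ labels from a pool of $N$ suffice if and only if $M=N^{1-o(1)}$. For static proposals bounded below by $\beta/N$, with $N/M$ fixed, the best position weights have error $(\log N)^{-2\beta/(1-\beta)+o(1)}$.

## 1 Introduction

An active learner prefers some points to others, so the average loss on its labelled data misrepresents the pool. Farquhar, Gal and Rainforth (2021) repair this with the unbiased estimator

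$$\tilde R_{\rm LURE}=\frac1M\sum_{m=1}^M v_m\mathcal L_{i_m},\qquad v_m=1+\frac{N-M}{N-m}\left(\frac1{(N-m+1)\,q(i_m;i_{1:m-1},\mathcal D_{\rm pool})}-1\right).$$

Their weights are *levelled*: they respond to the probability of acquisition, while the effect of the position $m$ on the expected weight is deliberately cancelled.

The formula needs the value of $q$, which may be unavailable. The same authors point out that noisy scores can define a proposal implicitly, and that datasets outlast the algorithms that collected them. Often only a list of labelled points survives, in the order they were acquired.

We therefore ask the reverse of levelling. *Can weights that depend only on position, and not at all on probability, remove the bias?*

The same weights would have to correct a learner that seeks high losses, one that avoids them, and one that samples uniformly. This is possible because sampling is without replacement. A learner depletes the points it favours, so its losses drift, and if it ran through the whole pool their average would be exact. We prove that the drift is analytic. Its observed beginning therefore determines the rest.

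Our contributions are:

1. We construct an Order-only Risk Estimator, $\tilde R_{\rm ORE}$, and prove that it is consistent. Its weights use no probabilities, scores or inputs.
2. We find the exact exponent of the best error that position weights can attain under static proposals.
3. We find the label budget at which consistent estimation without the proposal becomes possible, with a lower bound covering every estimator.

## 2 Bias Under an Unknown Proposal

Fix a pool with losses $\mathcal L\in[0,1]^N$ and a budget $M\le N/2$. The target is the pool risk $\hat R=\frac1N\sum_i\mathcal L_i$. For an i.i.d. pool, targeting the population risk adds at most $N^{-1/2}$ to the error. Write

$$\rho=\frac MN,\qquad D=\frac{\log N}{\log(N/M)},$$

so that $M=N^{1-1/D}$ and $1\le D\le\log_2N$.

An estimator is **blind** if it sees the inputs and the ordered labelled points but not the proposal. It uses **position weights** if it equals $\frac1M\sum_m v_m\mathcal L_{i_m}$ for deterministic real numbers $v_m$. For a class $\mathcal Q$ of proposals, $\mathcal E(T,\mathcal Q)$ is the supremum of $(\mathbb E(T-\hat R)^2)^{1/2}$ over all loss vectors and all proposals in $\mathcal Q$. We study two classes.

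**Static proposals, $\mathcal S_\beta$, for $0<\beta<1$.** Each step picks an unlabelled point $i$ with probability proportional to a fixed $\lambda_i>0$, where $\lambda_i\ge\frac\beta N\sum_j\lambda_j$. This is exactly the condition $q\ge\beta/N$ under which Farquhar et al. prove consistency. The $N$ unknown rates may be related to the losses in any way.

**Stable adaptive proposals, $\mathcal A_K$, for $K\ge2$.** Let $u\in\{0,1\}^N$ indicate the unlabelled points. Each step picks $i$ with probability proportional to $u_ih_i(u)$. We require each $h_i$ to extend holomorphically to

$$\{z\in\mathbb C^N:\ \|z-u\|_1<\|u\|_1/K\ \text{ for some }u\in[0,1]^N\},$$

with $|h_i|\le K$ there, and with $h_i$ real and at least $1/K$ on $[0,1]^N\setminus\{0\}$. Informally, one label moves the scores by $O(1/N)$, and does so analytically. Examples are in §3.3.

Constants $c,C>0$ may change between lines. They never depend on the pool, its size or the particular proposal.

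## 3 Order-Only Risk Estimation: $\tilde R_{\rm ORE}$

We first describe the drift of the losses and then extrapolate it. Proofs are in Appendix A.

### 3.1 The Loss Profile

Measure time by $\tau_m=-\log(1-m/N)$, and put $\hat R_m=\frac1N\sum_{k\le m}\mathcal L_{i_k}$. A **channel** of half-width $b$ is a domain

$$\Omega=\{\operatorname{Re}\tau>\omega_0,\ |\operatorname{Im}\tau|<\eta\}\cup\{\operatorname{Re}\tau>\omega_1,\ |\operatorname{Im}\tau|<b\},\qquad \omega_0\le\omega_1,\quad 0<\eta\le b.$$

A deterministic function $f:(0,\infty)\to[0,1]$ is an **$(\Omega,A)$-profile** of the run if:

- it extends holomorphically to $\Omega$, with $|f|\le A$;
- $\int_0^\infty f(\tau)e^{-\tau}d\tau=\hat R$;
- with probability at least $1-Ae^{-N^{1/6}}$,

$$\max_{m\le N/2}\left|\hat R_m-\int_0^{\tau_m}f(\tau)e^{-\tau}d\tau\right|\le N^{-2/5}.\tag{1}$$

**Lemma 1.** *Let $0<b<\pi\beta/(1-\beta)$ and $\omega_0>0$. There are $\eta\le\omega_0$, $\omega_1$ and $A$, depending only on $(\beta,b,\omega_0)$, such that every run with a proposal in $\mathcal S_\beta$ has an $(\Omega,A)$-profile.*

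**Lemma 2.** *There are $b>0$ and $A$, depending only on $K$, such that every run with a proposal in $\mathcal A_K$ has an $(\Omega,A)$-profile with $\omega_0=\omega_1=-b$ and $\eta=b$.*

### 3.2 The Estimator

Fix a channel with $\omega_0+\eta\le\rho/2$. Let $\varphi$ map it conformally onto the unit disc, with $\varphi(\omega_0+\eta)=0$ and positive derivative there. For a constant $C_0=C_0(\Omega)$, set

$$d=\lfloor D/C_0\rfloor,\qquad \ell=\lceil N^{4/5}\rceil,\qquad m_j=\lceil M/2\rceil+(j-1)\lfloor M/(4d)\rfloor\quad(1\le j\le d).$$

Let $\bar{\mathcal L}_j$ be the average loss at positions $m_j+1,\dots,m_j+\ell$. With $\zeta_j=\varphi(\tau_{m_j})$, define

$$B_j(\zeta)=\prod_{k\ne j}\frac{\zeta-\zeta_k}{1-\zeta_k\zeta},\qquad p_j(\zeta)=\frac{B_j(\zeta)}{B_j(\zeta_j)}\cdot\frac{(1-\zeta^2)(1-\zeta_j^2)}{(1-\zeta_j\zeta)^2}.$$

The estimator interpolates the block averages and integrates the interpolant:

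$$\tilde R_{\rm ORE}=\hat R_{m_1}+\sum_{j=1}^d a_j\bar{\mathcal L}_j,\qquad a_j=\int_{\tau_{m_1}}^\infty p_j(\varphi(\tau))e^{-\tau}d\tau.$$

These are position weights, computable before any data are seen. When $D$ is below a constant depending on $\Omega$, we use the unweighted average instead.

**Lemma 3.** *For a suitable $C_0$, we have $|\tilde R_{\rm ORE}|\le1+N^{1/10}$. If the run has an $(\Omega,A)$-profile, then on the event (1),*

$$|\tilde R_{\rm ORE}-\hat R|\le C(\Omega,A)\,D^{-2b/\pi}.$$

Combining the three lemmas gives consistency.

**Theorem 1.** *With suitable channels, $\tilde R_{\rm ORE}$ has the following properties.*

*(a) For each $K$ there is $s>0$ such that $\mathcal E(\tilde R_{\rm ORE},\mathcal A_K)\le CD^{-s}$ for all $M\le N/2$.*

*(b) If $N/M=\alpha\ge2$ is fixed and $0<s<2\beta/(1-\beta)$, then $\mathcal E(\tilde R_{\rm ORE},\mathcal S_\beta)\le C(\log N)^{-s}$.*

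*(c) For fixed $\alpha$, a single sequence of weights, depending only on $N$ and $M$, has error tending to zero on every $\mathcal S_\beta$ and every $\mathcal A_K$.*

**Remark 1.** The bias vanishes in the limit. Unlike $\tilde R_{\rm LURE}$, the estimator is not exactly unbiased at finite $M$.

### 3.3 Which Acquisition Schemes Are Covered

A softmax over fixed bounded scores is static. Equivalently, one may take the top $M$ scores after adding independent Gumbel noise.

For an adaptive example, take feature vectors of any dimension with $\|x_j\|\le1$, and labels with $|y_j|\le1$. After each acquisition, refit ridge regression with a fixed penalty $\delta>0$:

$$\Sigma(u)=\delta I+\frac1N\sum_j(1-u_j)x_jx_j^\top,\qquad \theta(u)=\Sigma(u)^{-1}\frac1N\sum_j(1-u_j)y_jx_j.$$

If $K\ge2/\delta$, then $\|\Sigma(z)-\Sigma(u)\|\le\delta/2$ on the complex neighbourhood in §2. Hence $\|\Sigma(z)^{-1}\|\le2/\delta$ and $\|\theta(z)\|\le4/\delta$. It follows that $\mathcal A_K$ contains both

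- variance sampling, $h_i=\exp(\kappa\,x_i^\top\Sigma^{-1}x_i)$, and
- margin sampling, $h_i=\exp(-\kappa(x_i^\top\theta)^2)$,

for some $K$ depending only on $\delta$ and the inverse temperature $\kappa$. The dimension does not enter, so bounded kernels are included. We make no such claim for deep networks or for deterministic acquisition.

## 4 Understanding the Price of Discarding the Proposal

With the proposal in hand, $\tilde R_{\rm LURE}$ has error $O(M^{-1/2})$ on these classes. The rates in Theorem 1 are much slower, and we now examine how much of that is unavoidable. First, the exponent in part (b) is exact.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $N/M=\alpha\ge2$. Then*

$$\inf_{T\text{ with position weights}}\mathcal E(T,\mathcal S_\beta)=(\log N)^{-\frac{2\beta}{1-\beta}+o(1)}.$$

The lower bound needs only two kinds of point, with rates $\beta$ and $1$. Changing their proportions translates the profile in time. Accurate weights must handle all these translates, and hence their linear combinations. One such combination is almost zero throughout the observed run and rises only near the end of the pool.

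Next, the budget in part (a) is necessary for every blind estimator, linear or not.

**Theorem 3.** *For $K\ge2$, all large $N$ and all $M\le N/2$, every blind estimator satisfies $\mathcal E(T,\mathcal A_K)\ge c/D$. Consequently, uniformly consistent blind estimation on $\mathcal A_K$ is possible if and only if $M=N^{1-o(1)}$. When it is possible, position weights achieve it.*

**Remark 2.** Analyticity cannot be weakened to infinite differentiability. The same proof gives a constant lower bound at $M=N/2$ for proposals that vary smoothly with $m/N$.

Finally, the budget threshold and the loss of polynomial rates both occur without adaptivity.

**Theorem 4.** *Fix $\beta\in(0,1)$. For all large $N$, every blind estimator satisfies the following.*

*(a) If $D\le D_0$, then $\mathcal E(T,\mathcal S_\beta)\ge c(\beta,D_0)>0$, even when all rates lie in $[\beta,1]$.*

*(b) For all $M\le N/2$, $\mathcal E(T,\mathcal S_\beta)\ge\exp(-C\sqrt{\log N})$.*

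## 5 Related Work

Unbiased estimation from an ordered sample with known probabilities goes back to Des Raj (1956). Farquhar et al. (2021) developed it for active learning. Their estimator underlies active testing (Kossen et al., 2021) and its prediction-powered extension (Ashouritaklimi et al., 2026). All of these evaluate the proposal. Surrogate estimators (Kossen et al., 2022) avoid doing so, but rely on a model of the labels.

Robins and Ritov (1997) showed that, without such modelling assumptions, estimators that ignore the selection probabilities cannot be uniformly consistent in a missing-data problem. Their data carry no order of selection. Theorem 1 shows that recording the order changes the conclusion.

The idea that order is informative is old. Survey researchers extrapolate from early to late respondents (Armstrong and Overton, 1977). The closest theory we know is that of Bickel, Nair and Wang (1992). They use the order of a successive sample for inference when the population size is unknown, with rates that are a specified function of the unit values. Our rates are unknown and may adapt. We know of no earlier consistency theorem or rate in this setting.

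Extrapolating a sampling curve is also central to estimating unseen species (Good and Toulmin, 1956; Wu and Yang, 2019; Polyanskiy and Wu, 2019). There, repeat counts are observed, and their expectations are linear in an unknown mixing distribution. Here nothing repeats and the natural clock is hidden. Even a static profile involves the inverse of an unknown exponential sum, and the singularities of that inverse set the exponent in Theorem 2.

We borrow several tools:

- exponential clocks for successive sampling (Gordon, 1983);
- Blaschke-product interpolation, which is classical in optimal recovery;
- the exponential loss of accuracy of analytic continuation along a strip (see Trefethen, 2020);
- comparison of a Markov chain with its mean-field flow (Kurtz, 1970; Gast, 2017);
- Chebyshev moment matching (Wu and Yang, 2019), which Theorem 4 adapts.

## 6 Applying $\tilde R_{\rm ORE}$ to Training

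The weights do not depend on the losses, so one weighted dataset serves a whole model class.

**Corollary 1.** *In the setting of Theorem 1(a) or (b), let $\varepsilon_N$ be the bound from Lemma 3. Suppose a model class produces at most $e^{N^{1/7}}$ distinct loss vectors on the pool. With probability tending to one,*

$$\sup_\theta|\tilde R_{\rm ORE}(\theta)-\hat R(\theta)|\le\varepsilon_N,$$

*so every minimizer of $\tilde R_{\rm ORE}$ has excess pool risk at most $2\varepsilon_N$.*

This follows from a union bound over the events (1). By Sauer's lemma, it covers the zero-one loss for VC dimension up to $N^{1/8}$. The trained parameters need not be independent of the acquired data.

## 7 Conclusions

The order of acquisition carries enough information to remove active learning bias asymptotically. A fixed list of weights extracts that information, for static proposals and for stable adaptive ones.

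Three recommendations follow. Log the proposal whenever possible, because no blind estimator recovers a polynomial rate on these classes. Preserve the order when releasing a dataset. Do not expect the order to suffice when the budget is at most $N^{1-c}$.

Our results concern what is possible in principle. We ran no experiments and do not claim that $\tilde R_{\rm ORE}$ is accurate at ordinary pool sizes. Two rates remain open: the exact power of $D$ for $\mathcal A_K$, and the best error of nonlinear estimators on $\mathcal S_\beta$, which lies between the bounds of Theorems 4(b) and 1(b).

## A Proofs

A static proposal can be simulated by giving each point an independent clock $T_i\sim\mathrm{Exp}(\lambda_i)$ and acquiring points in the order their clocks ring. We use this representation throughout.

### A.1 Proof of the Static Profile: Lemma 1

Rescale the rates to have mean one, so that $\lambda_i\ge\beta$. For $k=0,1$, put $S_k(t)=\frac1N\sum_i\lambda_i^ke^{-\lambda_it}$, and let $\psi=-\log S_0$. For real $t\ge0$, Jensen's inequality and $\lambda_i\ge\beta$ give

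$$S_k(t)\ge\beta^ke^{-t},\qquad \beta t\le\psi(t)\le t,\qquad \psi'=S_1/S_0\ge\beta.$$

Define

$$f(\psi(t))=\frac{\frac1N\sum_i\lambda_i\mathcal L_ie^{-\lambda_it}}{S_1(t)}.\tag{2}$$

Then $\int_0^{\psi(t)}fe^{-\tau}d\tau=\frac1N\sum_i\mathcal L_i(1-e^{-\lambda_it})$, which tends to $\hat R$.

**Concentration.** Take $t$ with $\psi(t)=\tau_m$. The number $n_t$ of clocks that ring by time $t$ has mean $m$, and

$$\Big|\hat R_m-\frac1N\sum_i\mathcal L_i\mathbf 1\{T_i\le t\}\Big|\le\frac{|n_t-m|}N.$$

Apply Hoeffding's inequality to $n_t$ and to the sum. A union bound over $m$ shows that (1) fails with probability at most $4Ne^{-N^{1/5}/2}$.

**Continuation at late times.** Choose $\Lambda>1$ and $Y$ with $\beta Y>b$ and $(\Lambda-\beta)Y<\pi$. The hypothesis on $b$ permits this. For a large constant $X$, let

$$H=\{t=x+iy:\ x\ge X,\ |y|\le Y\}.$$

The terms of $S_k(t)$ with $\lambda_i>\Lambda$ have total modulus at most $e^{-\Lambda x}$. This is $o(S_k(x))$ as $X\to\infty$, uniformly over pools. The remaining terms have arguments between $-\beta y$ and $-\Lambda y$, so they lie in a sector of opening less than $\pi$. Thus, for large $X$,

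$$|S_k(t)|\ge c_1S_k(x)\quad\text{on }H,\qquad c_1=\tfrac12\cos\big((\Lambda-\beta)Y/2\big).$$

It follows that $\psi$ is holomorphic on $H$, that $\psi'\ne0$ there, and that the right side of (2) has modulus at most $1/c_1$. The same estimates give

$$\beta x\le\operatorname{Re}\psi(t)\le x+\log(1/c_1),\qquad \pm\operatorname{Im}\psi(x\pm iY)\ge\beta Y-o(1)>b.$$

Put $\omega_1=X+\log(1/c_1)$ and $H'=\{\operatorname{Re}\tau>\omega_1,\ |\operatorname{Im}\tau|<b\}$. The map $\psi$ is proper on $H$ and sends $\partial H$ outside $H'$. Therefore $\psi:H\cap\psi^{-1}(H')\to H'$ is a proper local homeomorphism, and hence a covering. Since $H'$ is simply connected, the real inverse of $\psi$ extends to a holomorphic map $H'\to H$. So $f$ extends to $H'$ with $|f|\le1/c_1$.

**Continuation at early times.** For real $\tau\in[\omega_0,\omega_1+1]$, the point $t=\psi^{-1}(\tau)$ lies in a fixed compact subset of $(0,\infty)$. Both $S_k(t)$ are then bounded below. On the right half-plane, $S_0$, $S_1$ and the numerator of (2) have modulus at most one.

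By Cauchy's estimates, $|S_0|$ and $|S_1|$ stay bounded below on a disc of fixed radius about $t$. On this disc $\psi'$ is bounded, and $\psi'(t)\ge\beta$. The quantitative inverse function theorem now extends $f$ boundedly to a disc of fixed radius $\eta\le\min(b,\omega_0)$ about $\tau$. All the extensions agree on overlaps by the identity theorem. ∎

### A.2 Proof of the Adaptive Profile: Lemma 2

**The flow.** Define

$$n(z)=\sum_jz_j,\qquad Z(z)=\sum_jz_jh_j(z),\qquad Q_i(z)=\frac{z_ih_i(z)}{Z(z)},\qquad V(z)=-n(z)Q(z).$$

Let $\epsilon=1/(6K^3)$. Fix a nonzero $u\in[0,1]^N$, write $n=n(u)$, and suppose $\|z-u\|_1<\epsilon n$. The Schwarz lemma gives $|h_j(z)-h_j(u)|\le2K^2\epsilon$, so

$$|Z(z)-Z(u)|\le3K^2\epsilon n=n/(2K).$$

Since $Z(u)\ge n/K$, we obtain $\|Q(z)\|_1\le4K^2$ and $\|V(z)\|_1\le8K^2n$.

Put $2b=\epsilon/(16K^2)$. By the existence theorem for holomorphic differential equations, the flow $\Phi_\tau(z)$ of $V$ is holomorphic for $|\tau|<2b$ and $\|z-u\|_1<\epsilon n/2$. It stays within distance $\epsilon n$ of $u$. A second use of the Schwarz lemma gives

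$$\|\Phi_\tau(z)-\Phi_\tau(u)\|_1\le4\|z-u\|_1.\tag{3}$$

For real $\tau\ge0$, each coordinate decays at a rate in $[K^{-2},K^2]$. The real flow therefore stays in the cube for all time, and $n(\Phi_\tau u)=e^{-\tau}n(u)$.

Set $f(\tau)=\langle\mathcal L,Q(\Phi_\tau\mathbf 1)\rangle$. This function extends to all points within distance $2b$ of $[0,\infty)$, with $|f|\le4K^2$. That region contains $\Omega$. Differentiation shows that

$$\int_0^\tau f(t)e^{-t}dt=\hat R-\tfrac1N\langle\mathcal L,\Phi_\tau\mathbf 1\rangle,\tag{4}$$

and the right side tends to $\hat R$.

**Concentration.** Fix $m\le N/2$. For $u$ in the cube with $n(u)\ge N-m$, let

$$J(u)=\big\langle\mathcal L,\ \Phi_{\log(n(u)/(N-m))}(u)\big\rangle.$$

This is the total loss that the flow predicts will be unlabelled when $N-m$ points remain.

The flow time is at most $\log2$, and $n\ge N/2$ along the way. Split this time into a bounded number of steps shorter than $2b$ and apply (3) to each. Finish with the small complex time $\log(n(z)/n(u))$. This extends $J$ holomorphically to $\|z-u\|_1<cN$, with $|J|\le2N$. For large $N$, Cauchy's estimates give

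$$|J(u-e_i)-J(u)|\le C,\qquad |J(u-e_i)-J(u)+\partial_iJ(u)|\le C/N.$$

Since $J$ is constant along the flow, $\sum_iQ_i(u)\,\partial_iJ(u)=0$.

The learner moves from $u$ to $u-e_i$ with probability $Q_i(u)$. Over its first $m$ steps, $J$ therefore has bounded increments with conditional means $O(1/N)$. By Azuma's inequality, the total change exceeds $N^{3/5}$ with probability at most $2e^{-cN^{1/5}}$.

The initial value of $J$ is $\langle\mathcal L,\Phi_{\tau_m}\mathbf 1\rangle$ and its final value is $N(\hat R-\hat R_m)$. Equation (4) and a union bound over $m$ give (1). Small $N$ is absorbed into $A$. ∎

### A.3 Proof of the Extrapolation Bound: Lemma 3

The claim is trivial for bounded $D$. For large $D$, the pool is large and $M\ge N^{9/10}$, so the blocks are disjoint and lie within the first $M$ positions.

The channel is simply connected and symmetric about the real axis. Hence $\varphi$ exists and is real and increasing on $(\omega_0,\infty)$. All $\zeta_j$ lie in the fixed interval $[0,\varphi(\log2)]$.

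**Size of the weights.** The nodes satisfy $|\zeta_j-\zeta_k|\ge c\rho|j-k|/d$, and $\prod_{k\ne j}|j-k|\ge(d-1)!/2^{d-1}$. For $\zeta\in[0,1)$, it follows that

$$|p_j(\zeta)|\le|B_j(\zeta_j)|^{-1}\le(C/\rho)^d.$$

As $\rho\le1/2$, there is $C_1(\Omega)\ge1$ with $\sum_j|a_j|\le\rho^{-C_1d}=N^{C_1d/D}$. Taking $C_0=10C_1$ gives $\sum_j|a_j|\le N^{1/10}$, which proves the first claim.

**Sampling error.** Cauchy's estimate bounds $|f'|$ by $A/\eta$ on $[\omega_0+\eta,\infty)$. On the event (1),

$$|\bar{\mathcal L}_j-f(\tau_{m_j})|\le2N^{3/5}/\ell+C\ell/N\le CN^{-1/5}.$$

Replacing $\hat R_{m_1}$ and the block averages by their profile values thus costs at most $CN^{-1/10}\le C\,2^{-D/10}$.

**Interpolation error.** Let $g=f\circ\varphi^{-1}$ and $B(\zeta)=\prod_j(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. For $\zeta\in[0,1)$ other than a node, integrate

$$\frac{g(z)\,(1-\zeta^2)}{B(z)(z-\zeta)(1-\zeta z)}$$

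over circles whose radii tend to one. On the unit circle $|B|=1$, and the factor multiplying $g/B$ has the Poisson kernel as its modulus. The residue theorem gives

$$\Big|g(\zeta)-\sum_jg(\zeta_j)p_j(\zeta)\Big|\le A|B(\zeta)|\le Ae^{-cd(1-\zeta)}.$$

The last step uses

$$1-\Big(\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}\Big)^2=\frac{(1-\zeta^2)(1-\zeta_j^2)}{(1-\zeta_j\zeta)^2}\ge c(1-\zeta).$$

The function $\sinh(\pi(\tau-\omega_1)/(2b))$ maps the wide part of $\Omega$ onto the right half-plane. Hyperbolic distances decrease when a domain is enlarged. Hence, for real $\tau\ge\omega_0+\eta$,

$$\log\frac{1+\varphi(\tau)}{1-\varphi(\tau)}\le\frac{\pi\tau}{2b}+C,\qquad\text{so}\qquad 1-\varphi(\tau)\ge ce^{-\pi\tau/(2b)}.$$

The integrated interpolation error is therefore at most

$$A\int_0^\infty\exp\!\big(-cd\,e^{-\pi\tau/(2b)}\big)e^{-\tau}d\tau=A\int_0^1\exp\!\big(-cd\,x^{\pi/(2b)}\big)dx\le Cd^{-2b/\pi}.$$

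Since $d$ is of order $D$, the lemma follows. ∎

### A.4 Proof of Consistency: Theorem 1

The failure of (1) adds at most $CN^{1/10}e^{-N^{1/6}/2}$ to the root mean squared error, which is negligible. Part (a) follows from Lemmas 2 and 3. Part (b) follows from Lemmas 1 and 3 with $\omega_0=1/(4\alpha)$ and $b=\pi s/2$.

For (c), let $\Omega_k=\{\operatorname{Re}\tau>1/(4\alpha),\ |\operatorname{Im}\tau|<1/k\}$ for $k\ge4\alpha$. In any one of the classes, all runs have $(\Omega_k,k)$-profiles once $k$ is large. Let $k=k(N)\to\infty$ slowly enough that $k\le N$, that $D$ exceeds the threshold for $\Omega_k$, and that $C(\Omega_k,k)D^{-2/(\pi k)}\to0$. ∎

### A.5 Proof of the Exact Exponent: Theorem 2

Theorem 1(b) gives the upper bound. For the lower bound, put $\gamma=\beta/(1-\beta)$, fix $s>2\gamma$, and suppose weights $v_m$ have worst-case error $\varepsilon\le1$.

**The weights are not too large.** Take a uniform proposal and independent fair binary losses. The error has variance at least $\frac14\sum_{m\le M}(v_m/M-1/N)^2$. Hence

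$$\frac1M\sum_m|v_m|\le1+2\sqrt N.\tag{5}$$

**A family of translates.** Independently for each point, let $(\lambda_i,\mathcal L_i)$ equal $(\beta,1)$ with probability $p$ and $(1,0)$ otherwise. Every resulting proposal is in $\mathcal S_\beta$. The variables

$$W_i=-\log\big(pe^{-\beta T_i}+(1-p)e^{-T_i}\big)$$

are i.i.d. $\mathrm{Exp}(1)$, and points are acquired in increasing order of $W_i$. Let $f_p(\tau)=\mathbb E[\mathcal L_i\mid W_i=\tau]$. The mean error of the estimator is exactly $\int f_p\,d\nu$, where

$$\nu=\frac1M\sum_mv_m\operatorname{Law}(W_{(m)})-\mathrm{Exp}(1)$$

does not depend on $p$.

For $t\in\mathbb R$, set $S(t)=e^{-\beta t}+e^{-t}$, and define a distribution function $f_*$ by

$$f_*(-\log S(t))=\frac{\beta e^{-\beta t}}{\beta e^{-\beta t}+e^{-t}}.$$

When $p=e^{-\beta t_0}/S(t_0)$, we have $f_p(\tau)=f_*(\tau-\log S(t_0))$. As $t_0$ ranges over $\mathbb R$, so does the shift. Therefore

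$$\Big|\int f_*(\tau-a)\,d\nu(\tau)\Big|\le\varepsilon\qquad\text{for all }a\in\mathbb R.\tag{6}$$

**Deconvolution.** For $0<z<1-\beta$, the substitution $x=e^{(1-\beta)t}$ gives

$$\begin{aligned}\int e^{-z\tau}df_*(\tau)&=z\int_{\mathbb R}S(t)^{z-1}\beta e^{-\beta t}dt\\&=\gamma z\int_0^\infty x^{-(1+\gamma)z}(1+x)^{z-1}dx\\&=\frac{\Gamma(1-(1+\gamma)z)\,\Gamma(1+\gamma z)}{\Gamma(1-z)}.\end{aligned}$$

The identity extends to the imaginary axis by analytic continuation and continuity. In a narrow strip about that axis, the last expression has no zeros. By Stirling's formula, its modulus there is $e^{-\pi\gamma|\operatorname{Im}z|}$ up to polynomial factors.

The Gumbel distribution function $G(\tau)=\exp(-e^{-\tau/s})$ has transform $\Gamma(1+sz)$. Its modulus is $e^{-\pi s|\operatorname{Im}z|/2}$ up to polynomial factors. Because $s>2\gamma$, dividing this transform by that of $f_*$ gives a function that is holomorphic and exponentially decaying in the strip. It is thus the transform of some $\chi\in L^1(\mathbb R)$, and $G=\chi*f_*$. By (6),

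$$\Big|\int G(\tau-a)\,d\nu(\tau)\Big|\le\|\chi\|_1\,\varepsilon\qquad\text{for all }a.$$

**A late rise.** Take $a=2+s\log\log N$. Then $G(\tau-a)\le1/N$ for $\tau\le2$. Also $\mathbb P(W_{(M)}>2)\le e^{-cN}$, since $M\le N/2$. By (5), the weighted part of $\nu$ contributes $O(N^{-1/2})$. The other part has size

$$\int_0^\infty G(\tau-a)e^{-\tau}d\tau\ge e^{-1-a}=e^{-3}(\log N)^{-s}.$$

Hence $\varepsilon\ge c(\log N)^{-s}$ for large $N$. Letting $s$ decrease to $2\gamma$ completes the proof. ∎

### A.6 Proof of the Budget Threshold: Theorem 3

Here and in A.7, the inputs are fixed and each binary label equals its loss. Let $d=\lceil D\rceil$. Choose $\Delta\in[1/(16d),1/(8d)]$ with $N(\frac12+\Delta)$ an integer, and set

$$g(x)=\frac{2\Delta}x\left(1-\Big(\frac{1-x}{1+x}\Big)^d\right).$$

For $|\zeta|\le1$ we have $|1-\zeta^d|\le d|1-\zeta|$. Thus $|g(x)|\le4\Delta d\le\frac12$ when $\operatorname{Re}x>0$. Compare two priors.

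- Under $P_0$, the losses are independent fair bits and the proposal is uniform.
- Under $P_1$, a uniformly random set of $N(\frac12+\Delta)$ points has loss one, and the rest have loss zero. We use $h_i=1-g(n(u)/N)$ on that set and $h_i=1+g(n(u)/N)$ elsewhere.

All these proposals belong to $\mathcal A_2\subseteq\mathcal A_K$. Under either prior, symmetry makes the acquired indices uniform and independent of the sequence of losses. It suffices to compare the laws of $X_m=2\mathcal L_{i_m}-1$, which are independent fair signs under $P_0$.

Under $P_1$, let $Y_m=X_1+\dots+X_m$ and $x=1-m/N$, for $m<M$. The mean sign among unlabelled points is $y=(2\Delta N-Y_m)/(Nx)$. Hence

$$\mu_m:=\mathbb E[X_{m+1}\mid X_{1:m}]=\frac{y-g(x)}{1-yg(x)}=\frac{\delta_m-Y_m}{Nx(1-yg(x))},\qquad \delta_m=2\Delta N\Big(\frac{1-x}{1+x}\Big)^d.$$

Since $\rho^d\le1/N$, we have $0\le\delta_m\le1$. As $Y_m$ is an integer, $Y_m\mu_m\le0$, and induction gives $\mathbb EY_m^2\le m$. Moreover $|\mu_m|\le4(1+|Y_m|)/N$. The chain rule now yields

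$$\mathrm{KL}(P_1\|P_0)\le\sum_{m<M}\mathbb E\mu_m^2\le\frac{32M(1+M)}{N^2}\le16.$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-16}/2$.

Under $P_1$, $\hat R=\frac12+\Delta$. Under $P_0$, $\hat R\le\frac12+\frac\Delta2$ with probability tending to one. An estimator with error $\varepsilon$, thresholded at $\frac12+\frac{3\Delta}4$, gives a test whose errors sum to at most $32\varepsilon^2/\Delta^2+o(1)$. Thus $\varepsilon\ge c\Delta\ge c'/D$.

Finally, $D\to\infty$ is equivalent to $M=N^{1-o(1)}$, so Theorem 1(a) gives the equivalence. ∎

For Remark 2, take $\Delta$ near $1/10$ and any smooth $g$ with $|g|\le\frac12$ that equals $2\Delta/x$ on $[\frac12,1]$. Then $\delta_m=0$ and the argument is unchanged.

### A.7 Proof of the Static Lower Bounds: Theorem 4

Fix $k\ge1$ and $\Lambda\ge1$. Let $r_0,\dots,r_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[\beta,\Lambda]$. Let $\sigma_j$ be their Lagrange coefficients for evaluation at zero, so that

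$$\sum_j\sigma_j=1,\qquad \sum_j\sigma_jr_j^l=0\quad(1\le l\le k).$$

The signs of the $\sigma_j$ alternate. Therefore $\|\sigma\|_1$ is the modulus of that Chebyshev polynomial at zero, and

$$\|\sigma\|_1\le\left(\frac{\sqrt\Lambda+\sqrt\beta}{\sqrt\Lambda-\sqrt\beta}\right)^k.$$

Draw the points independently. With probability $1-p$, where $p=(1-\beta)/(2\Lambda)$, a point has rate $\beta$ and a fair binary loss. Otherwise it has rate $r_j$ with probability $|\sigma_j|/\|\sigma\|_1$. In that case its loss is fair under $P_0$ and equals $\mathbf 1\{\sigma_j>0\}$ under $P_1$. The expected risks differ by $\Delta=p/(2\|\sigma\|_1)$.

Reveal $(T_i,\mathcal L_i)$ for every clock that rings by a time $t_0$. The clocks have the same law under both priors. The densities of $(T_i,\mathcal L_i)$ at $(t,1)$ differ by $\Delta\sum_j\sigma_jr_je^{-r_jt}$. Its first $k$ Taylor coefficients vanish, so it has modulus at most $(\Lambda t)^k/k!$. The total variation distance between the two sets of observations is thus at most

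$$Nt_0(\Lambda t_0)^k/k!.\tag{7}$$

For (a), assume without loss of generality that $D_0\ge2$. Take $\Lambda=1$, $k=\lceil D_0\rceil$ and $t_0=4N^{-1/D_0}/\beta$. Then $\Delta$ is a positive constant.

For (b), take $t_0=2/\beta$, $k=\lceil2\log N\rceil$ and $\Lambda=k/(e^2t_0)$. Then $\Delta\ge\exp(-C\sqrt{\log N})$.

In both cases (7) tends to zero, and the following hold with probability tending to one:

- At least $M$ clocks ring by $t_0$, so the revealed data determine the estimator's input.
- The average rate is at most one, since its expectation is at most $(1+\beta)/2$ and $\Lambda=O(\log N)$. The proposal then lies in $\mathcal S_\beta$.
- $\hat R$ is within $\Delta/4$ of its expectation.

Under one of the priors, any blind estimator therefore errs by at least $\Delta/4$, on an admissible instance, with probability at least $\frac12-o(1)$. ∎
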